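\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\def\P{\mathbb{P}}
\def\E{\mathbb{E}}
\def\C{\mathbb{C}}
\def\Z{\mathbb{Z}}
\def\e{{\rm e}}
\def\d{{\rm d}}
\def\Tr{{\rm Tr}\,}
\def\Im{{\rm Im}\,}
\def\pf{\vspace{3mm}\noindent{\bf Proof.} }

\begin{document}
\title{Totally Asymmetric Simple Exclusion Process and
Norms of Partial Random Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We describe the fixed-time law of the totally asymmetric simple
exclusion process (TASEP) with finitely many particles by Gaussian
matrices. For any initial configuration and any target, the time
needed for all particles to reach the target is distributed as the
squared norm of a complex Gaussian matrix specified on a skew diagram.
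The norm is defined by an extremal problem. It lies between the largest
singular value of the fully specified submatrices and the least
operator norm of a completion. An analogue holds on a ring. When one
particle on the line is observed, the three norms agree. In that case,
for unit rates and diagrams which are not too elongated, we also prove
universality on the fluctuation scale for i.i.d.\ complex entries with
the Gaussian mean and covariance and with all moments finite. In
particular, the distance from such a matrix to the upper triangular
matrices has GOE Tracy--Widom fluctuations.
\end{abstract}

[Keywords: exclusion process, random matrices, matrix completion]

\newpage

The totally asymmetric simple exclusion process (TASEP) is a basic
solvable model of the Kardar-Parisi-Zhang (KPZ) class. Its relation to
random matrices rests on an identity of Johansson \cite{J}. For the
step initial condition, the time of the $M$th jump of the $N$th
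particle is distributed as the largest eigenvalue of $XX^*$, where $X$
is an $N\times M$ standard complex Gaussian matrix.

Nagao and Sasamoto \cite{NS} extended the corresponding integral formula
to arbitrary initial positions $y_1<\cdots<y_N$ by summing Sch\"utz's
Green function \cite{Sch} (see also \cite{RS}). For $M>y_N-y_1$, their
main theorem states that the leftmost particle satisfies
\begin{align}
\label{NS}
\P[x_1(t)\ge y_1+M]
&=\frac1{\prod_{j=1}^Nj!}\int_{[0,t]^N}\d t_1\cdots\d t_N
\prod_{j<k}(t_k-t_j)\notag\\
&\quad\times\det[F_{1-j}(y_1-y_j+M-1;t_{N-k+1})]_{j,k=1}^N,
\end{align}
where $F_0(m;t)=\e^{-t}t^m/m!$ and $F_{n-1}(m;t)=F_n(m;t)-F_n(m+1;t)$.
They regarded this as a modified random matrix ensemble. In general,
however, the integrand is not an eigenvalue density. For $N=2$ and
$y_2-y_1=2$ it is proportional to
\[
(t_1-t_2)^2(t_1t_2)^{M-3}\e^{-t_1-t_2}\{(M-2)(t_1+t_2)-t_1t_2\},
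\]
which changes sign.

The asymptotic questions behind \cite{NS} have since been answered. Ben
Arous and Corwin \cite{BC} proved the conjecture of Pr\"ahofer and
Spohn \cite{PS}. Matetski, Quastel and Remenik \cite{MQR} found Fredholm
determinants for general initial conditions and constructed their limit,
the KPZ fixed point. The exact identities with matrices concern special
initial conditions. Johansson's identity has been extended to
inhomogeneous rates and to nested submatrices \cite{BBP,BP,DW,AMW}, and
there are related identities along space-like paths \cite{FF}. The
alternating initial condition corresponds to the Laguerre orthogonal
ensemble \cite{BR,FW}, but numerical evidence indicates that its link to
orthogonal ensembles fails for joint distributions \cite{BFP}. Ferrari
and Frings \cite{FF} asked whether these coincidences have a common
cause, and how far they extend.

In this paper we give a Gaussian matrix formula for the joint
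distribution of all $N$ particles at a fixed time, from any initial
configuration (Theorem \ref{main}). It bounds this distribution from
both sides by distributions of operator norms, without any constant
factor. The bounds meet in the case of (\ref{NS}), and in general they
are strict. We then extend the formula to a ring (Theorem \ref{ring}).
Lastly, for the probability (\ref{NS}) and under a condition on the
shape of the matrix, we show that the entries need not be Gaussian for
the asymptotic law to be the same (Theorem \ref{univ}).

No eigenvalue density is computed. We count the dimension of one space
of polynomials in two ways. The first count uses initial monomials of
minors, as in the toric degenerations of Grassmannians \cite{Stu,SS},
and leads to Stanley's chain polytope \cite{Sta}. The second uses the
Bergman kernel, and adapts Berman's treatment of weighted polynomials
and their equilibrium sets \cite{Ber}.

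\medskip
Let particles $1,\ldots,N$ start from $y_1<\cdots<y_N$ and jump to the
right. We label a hole by its position minus the number of particles on
its left; this label is conserved. The \emph{cell} $(i,k)$ denotes the
jump in which particle $N+1-i$ passes hole $k$. Once this jump is
allowed, it occurs at rate
\[
r_{ik}=a_i+b_k>0 .
\]
The usual TASEP has $r_{ik}=1$. Fix a target $v_1<\cdots<v_N$ with
$v_j\ge y_j$ and $v\ne y$. The jumps needed to reach it form the set
\begin{equation}
\label{D}
D=\{(N+1-j,k):\ 1\le j\le N,\ y_j-j<k\le v_j-j\}.
\end{equation}
We order cells coordinatewise. Since $y_j-j$ and $v_j-j$ are
nondecreasing, $D$ is a skew diagram: with two cells $c\le c'$ it
contains the rectangle between them. The jump $(i,k)$ is allowed when
those of $(i-1,k)$ and $(i,k-1)$ which belong to $D$ have occurred.
Hence, as in \cite{J}, the target is reached at the time
\begin{equation}
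\label{LPP}
T_D=L(w)=\max_{\Gamma}\sum_{(i,k)\in\Gamma}w_{ik},
\end{equation}
where $\Gamma$ runs over the chains in $D$ and the $w_{ik}$ are
independent exponential variables with rates $r_{ik}$.

We view $\C^D$ as the space of matrices, indexed by a box containing
$D$, which vanish outside $D$. Let $d$ be its dimension. We write
$\langle\cdot,\cdot\rangle$ and $|\cdot|$ for the Hilbert-Schmidt
product and norm, and $\|\cdot\|$ for the operator norm. Let
$\mathcal E$ be the set of $E\in\C^D$ of rank one with $|E|=1$. A matrix
specified only on $D$ has two natural operator norms,
\begin{align}
\label{minus}
\|Z\|_-&=\max_{E\in\mathcal E}|\langle Z,E\rangle|
=\max_{I\times J\subset D}\|Z_{I\times J}\|,\\
\label{plus}
\|Z\|_+&=\min\{\|Z+B\|:\ B\text{ vanishes on }D\}.
\end{align}
We introduce a third. Let $\mathcal U$ be the class of plurisubharmonic
functions $u$ on $\C^D$ such that, for every $Z\in\C^D$ and
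$E\in\mathcal E$,
\[
u(Z)\le|Z|^2,\qquad
u(Z+\zeta E)\le2\log|\zeta|+O(1)\quad(\zeta\to\infty\text{ in }\C).
\]
It contains the function $0$. Put
\begin{equation}
\label{ball}
u_D=\sup_{u\in\mathcal U}u,\qquad
\mathcal B_D=\{Z:\ u_D(Z)=|Z|^2\}.
\end{equation}
Neither the rates nor the order of the cells enter this definition.

\begin{proposition}
\label{norm}
The function $u_D$ belongs to $\mathcal U$. The set $\mathcal B_D$ is
the closed unit ball of a norm $\|\cdot\|_D$, and
\begin{equation}
\label{sandwich}
\|Z\|_-\le\|Z\|_D\le\|Z\|_+ .
\end{equation}
\end{proposition}

\pf
Let $\chi(s)=s$ for $0\le s\le1$ and $\chi(s)=1+\log s$ for $s\ge1$.
Take $u\in\mathcal U$, $E\in\mathcal E$ and $Z'$ orthogonal to $E$. In
$|\zeta|>1$ the function $u(Z'+\zeta E)-|Z'|^2-2\log|\zeta|$ is
subharmonic (or $-\infty$) and bounded above. Its upper limits on the
unit circle are at most $1$. The maximum principle therefore gives
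\begin{equation}
\label{obstacle}
u(Z'+\zeta E)\le|Z'|^2+\chi(|\zeta|^2)\qquad(\zeta\in\C).
\end{equation}
Conversely, (\ref{obstacle}) implies both inequalities defining
$\mathcal U$. Its right hand side (RHS) is continuous, so it also holds
for the upper semicontinuous regularization of $u_D$, which is
plurisubharmonic. Thus $u_D\in\mathcal U$, the set $\mathcal B_D$ is
closed, and
\begin{equation}
\label{gap}
|Z|^2-u_D(Z)\ge\|Z\|_-^2-\chi(\|Z\|_-^2).
\end{equation}
In particular $\|Z\|_-\le1$ on $\mathcal B_D$.

Let $A_1,A_2\in\mathcal B_D$ and $A=(A_1+A_2)/2$. The function
\[
u(Z)=|A|^2+\frac12\sum_{m=1}^2\{u_D(Z-A+A_m)-|A_m|^2\}
\]
is at most $|A|^2+|Z-A|^2+2\,{\rm Re}\langle Z-A,A\rangle=|Z|^2$. So it
lies in $\mathcal U$, and $u(A)=|A|^2$. Hence $\mathcal B_D$ is convex.
It is clearly invariant under multiplication by complex numbers of
modulus one.

For a full matrix $A$ with singular values $\sigma_m$, define
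\[
u_0(A)=\sum_m\chi(\sigma_m^2)
=\int_0^1\max_{p\ge0}\{2\log\|{\textstyle\bigwedge^p}A\|-p\log q\}\,\d q .
\]
The second form follows from $\chi(s)=\int_0^1\log^+(s/q)\,\d q$, and
shows that $u_0$ is plurisubharmonic. We have $u_0(A)\le|A|^2$, with
equality if $\|A\|\le1$. Moreover $u_0(A)\le C+\log\det(1+A^*A)$. This
determinant is the sum of the squared moduli of all minors of $A$, and
every minor of $A+\zeta E$ is affine in $\zeta$.

Now suppose that $A\in\C^D$ and $\|A+B\|\le1$, where $B$ vanishes on
$D$. Then $u(Z)=u_0(Z+B)-|B|^2$ belongs to $\mathcal U$, and
$u(A)=|A|^2$. So $\mathcal B_D$ contains the unit ball of $\|\cdot\|_+$.
\qed

\medskip
The link between (\ref{LPP}) and (\ref{ball}) is the following space.
For a positive integer $\ell$, let $W_\ell$ consist of the polynomials
$f$ on $\C^D$ such that $f(Z+\zeta E)$ has degree at most $\ell$ in
$\zeta$, for all $Z$ and all $E\in\mathcal E$. The matrix units belong
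to $\mathcal E$, so such an $f$ has degree at most $\ell$ in each
variable.

Put $\omega(i,k)=(i+k)^2$, so that
\begin{equation}
\label{super}
\omega(i,k)+\omega(i',k')>\omega(i,k')+\omega(i',k)
\qquad(i<i',\ k<k').
\end{equation}
We order the exponents $w\in\Z_{\ge0}^D$ by
$\omega(w)=\sum\omega(i,k)w_{ik}$, and break ties lexicographically. The
\emph{initial exponent} of $f=\sum f_wZ^w\ne0$ is the least $w$ with
$f_w\ne0$. Initial exponents add under multiplication.

\begin{lemma}
\label{initial}
The initial exponents of the nonzero elements of $W_\ell$ are exactly
the $w\in\Z_{\ge0}^D$ with $L(w)\le\ell$.
\end{lemma}

\pf
Let $L(w)\le\ell$. The minimal cells of the support of $w$ form an
antichain, and subtracting its indicator lowers $L(w)$ if $w\ne0$. So
$w$ is a sum of at most $\ell$ indicators of antichains. For each of
them, take the minor of $Z$ on the rows and columns of the antichain. By
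(\ref{super}), its initial exponent is that of its antidiagonal term,
which is the indicator of the antichain. The product of these minors
lies in $W_\ell$ and has initial exponent $w$.

Conversely, let $f\in W_\ell$ have initial exponent $w$, and suppose
that $L(w)>\ell$. Choose an exponent $w'$ of total degree $\ell+1$,
supported on a chain, with $w'_{ik}\le w_{ik}$ for all cells. The chain
lies in a rectangle $R\subset D$. For all vectors $\alpha,\beta$ we have
\begin{equation}
\label{kill}
\Bigl(\sum_{(i,k)\in R}\alpha_i\beta_k
\frac{\partial}{\partial Z_{ik}}\Bigr)^{\ell+1}f=0 .
\end{equation}
Extracting one monomial in $\alpha,\beta$, we obtain
$\sum_{w''}\partial^{w''}f/w''!=0$. Here $w''$ runs over the exponents
on $R$ with the same row and column sums as $w'$. The coefficient of
$Z^{w-w'}$ in this identity is
\begin{equation}
\label{coeff}
\sum_{w''}\binom{w-w'+w''}{w''}f_{w-w'+w''}=0 .
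\end{equation}
If the support of $w''$ has two incomparable cells, the exchange
(\ref{super}) raises $\omega(w'')$ and preserves the row and column
sums. An exponent supported on a chain is determined by these sums.
Hence $\omega(w'')<\omega(w')$ for $w''\ne w'$, and then
$f_{w-w'+w''}=0$ by the choice of $w$. Thus (\ref{coeff}) gives $f_w=0$,
a contradiction.
\qed

\medskip
For the second count we use the Hilbert norm
\[
\|f\|_{(\ell)}^2=(\ell/\pi)^d\int_{\C^D}|f(Z)|^2\e^{-\ell|Z|^2}\d Z .
\]
The function $g_A(Z)=\exp(\ell\langle Z,A\rangle-\ell|A|^2/2)$ has norm
one, and the scalar product of an entire $f$ of finite norm with $g_A$
is $f(A)\e^{-\ell|A|^2/2}$. Let $\rho_\ell(A)\in[0,1]$ be the squared
norm of the projection of $g_A$ on $W_\ell$. If $(f_m)$ is an
orthonormal basis of $W_\ell$, then
\begin{equation}
\label{rho}
\rho_\ell(A)=\e^{-\ell|A|^2}\sum_m|f_m(A)|^2
=\e^{-\ell|A|^2}\max_{f\in W_\ell,\ \|f\|_{(\ell)}=1}|f(A)|^2 .
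\end{equation}

\begin{lemma}
\label{bergman}
As $\ell\to\infty$, $\rho_\ell(A)$ tends to $0$ if $\|A\|_D>1$, and to
$1$ if $\|A\|_D<1$.
\end{lemma}

\pf
If $f\in W_\ell$ has norm one, then $|f(Z)|^2\le\e^{\ell|Z|^2}$, and so
$\ell^{-1}\log|f|^2\in\mathcal U$. Therefore
$\rho_\ell(A)\le\exp\{-\ell(|A|^2-u_D(A))\}$, which proves the first
claim.

For the second we use H\"ormander's theorem \cite[Theorem 4.4.2]{H}. If
$\varphi$ is plurisubharmonic on $\C^d$ and $\gamma$ is a
$\bar\partial$-closed $(0,1)$-form with
$\int|\gamma|^2\e^{-\varphi}<\infty$, then $\bar\partial h=\gamma$ has a
solution with
\begin{equation}
\label{horm}
\int|h|^2\e^{-\varphi}(1+|Z|^2)^{-2}\d Z\le\int|\gamma|^2\e^{-\varphi}\d Z .
\end{equation}
Let the ball $|Z-A|\le2c$ lie in the interior of $\mathcal B_D$, and take
\[
\varphi(Z)=(\ell-2)\,u_D\bigl(Z\sqrt{\ell/(\ell-2)}\bigr).
\]
For large $\ell$ we have $\varphi=\ell|Z|^2$ on this ball. The RHS of
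(\ref{gap}) is nondecreasing in $\|Z\|_-$ and grows quadratically. Hence
\begin{equation}
\label{weights}
\e^{-\ell|Z|^2}\le C\e^{-\varphi(Z)}(1+|Z|^2)^{-2}
\end{equation}
on $\C^D$, with $C$ independent of $\ell\ge3$.

Let $\psi$ be a smooth function with values in $[0,1]$, supported in the
ball and equal to $1$ for $|Z-A|\le c$. For
$\gamma=g_A\bar\partial\psi$, the RHS of (\ref{horm}) is
$O(\e^{-\ell c^2})$, because
$|g_A|^2\e^{-\ell|Z|^2}=\e^{-\ell|Z-A|^2}$. The function $f=\psi g_A-h$
is entire, and (\ref{weights}) shows that $\|f-g_A\|_{(\ell)}\to0$.

It remains to see that $f\in W_\ell$. The integral of
$|f|^2\e^{-\varphi}(1+|Z|^2)^{-2}$ is finite. By (\ref{obstacle}),
$\varphi\le2(\ell-2)\log|\zeta|+O(1)$ on the unit ball around
$Z+\zeta E$. The mean value inequality on that ball gives
$|f(Z+\zeta E)|^2=O(|\zeta|^{2(\ell-2)+4})$. So $f$ has degree at most
$\ell$ on each of these lines. They include all lines parallel to the
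coordinate axes, so $f$ is a polynomial.
\qed

\medskip
Comparing the two counts, we arrive at the principal result.

\begin{theorem}
\label{main}
Let the initial configuration $y$, the target $v$ and the rates
$r_{ik}=a_i+b_k>0$ be arbitrary, and let $D$ be given by
{\rm(\ref{D})}. Let $X\in\C^D$ have independent circular complex
Gaussian entries with $\E|X_{ik}|^2=1/r_{ik}$. Then, for every $t>0$,
\begin{equation}
\label{exact}
\P[x_j(t)\ge v_j,\ 1\le j\le N]=\P[\,\|X\|_D^2\le t\,].
\end{equation}
In particular,
\begin{equation}
\label{bounds}
\P[\,\|X\|_+^2\le t\,]\le\P[x_j(t)\ge v_j,\ 1\le j\le N]
\le\P[\,\|X\|_-^2\le t\,].
\end{equation}
\end{theorem}

\pf
Write $r(w)=\sum r_{ik}w_{ik}$. The substitutions
$Z_{ik}\to\e^{s(a_i+b_k)}Z_{ik}$ preserve the rank, and hence preserve
$W_\ell$. So $W_\ell$ is the orthogonal sum of subspaces, each of which
involves only monomials with one value of $r(w)$. The dimension of a
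finite-dimensional space of polynomials is the number of its initial
exponents. Let $p_w\ge0$ be the diagonal entries of the projection on
$W_\ell$ in the basis of normalized monomials. Lemma \ref{initial} then
yields
\begin{equation}
\label{count1}
\sum_wp_w\e^{-tr(w)/\ell}=\sum_{w:\,L(w)\le\ell}\e^{-tr(w)/\ell}.
\end{equation}
Distinct monomials are orthogonal for any weight depending only on the
$|Z_{ik}|$. Hence (\ref{rho}) yields
\begin{equation}
\label{count2}
\Bigl(\frac\ell\pi\Bigr)^d\int\rho_\ell(Z)\e^{-t\sum r_{ik}|Z_{ik}|^2}\d Z
=\sum_wp_w\prod_{(i,k)\in D}\Bigl(1+\frac{tr_{ik}}\ell\Bigr)^{-w_{ik}-1}.
\end{equation}
Since $p_w=0$ unless all $w_{ik}\le\ell$, the ratio of (\ref{count1}) to
(\ref{count2}) tends to $1$ as $\ell\to\infty$.

We divide both by $\ell^d$. Then (\ref{count1}) is a Riemann sum. In
(\ref{count2}) we apply Lemma \ref{bergman} and dominated convergence;
the boundary of the convex set $\mathcal B_D$ has measure zero. The
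result is
\[
\int_{w\ge0,\ L(w)\le1}\e^{-tr(w)}\d w
=\pi^{-d}\int_{\mathcal B_D}\e^{-t\sum r_{ik}|Z_{ik}|^2}\d Z .
\]
After multiplication by $\prod tr_{ik}$, the two sides are
$\P[T_D\le t]$ and $\P[X/\sqrt t\in\mathcal B_D]$. This is
(\ref{exact}), and (\ref{bounds}) follows from (\ref{sandwich}).
\qed

\medskip
That some norm satisfies (\ref{exact}) is evident, since one may take
the square root of (\ref{LPP}) with $w_{ik}=|X_{ik}|^2$. The content of
the theorem is that the norm can be taken between two operator norms,
and invariant under every unitary map of $\C^D$ which preserves
$\mathcal E$.

Let us return to (\ref{NS}). We write $X^{(i,k)}$ for the upper left
$i\times k$ corner of a matrix $X$.

\begin{corollary}
\label{one}
Suppose that all rates are $1$, and let $M\ge1$. Let $\lambda$ be the
Young diagram with rows $\lambda_j=\max\{0,M+j-1-(y_j-y_1)\}$, and let
$X$ be an $N\times M$ standard complex Gaussian matrix. Then
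$\P[x_1(t)\ge y_1+M]=\P[\|X\|_\lambda^2\le t]$, where
\begin{equation}
\label{arveson}
\|X\|_\lambda=\max_{(i,k)\in\lambda}\|X^{(i,k)}\|
=\min\{\|X+B\|:\ B\text{ vanishes on }\lambda\}.
\end{equation}
\end{corollary}

\pf
The event corresponds to the target $v_j=\max\{y_j,y_1+M+j-1\}$. The
rows of $D$ have lengths $\lambda_j$, and the nonempty ones end in the
same column. Reversing the order of the rows and of the columns turns
$D$ into $\lambda$.

On $\lambda$ we have $\|\cdot\|_-=\|\cdot\|_+$, which is Arveson's
distance formula \cite{A}. Indeed, by Parrott's theorem \cite{Par}, the
entry $(i,k)$ can be chosen so that
$\|X^{(i,k)}\|=\max\{\|X^{(i-1,k)}\|,\|X^{(i,k-1)}\|\}$, whatever the
other entries of this corner are. We fill the cells outside $\lambda$ in
this way, row by row. Now (\ref{bounds}) gives the claim.
\qed

\medskip
Thus the signed integral (\ref{NS}) is the distribution function of the
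largest eigenvalue of $\tilde X\tilde X^*$, where $\tilde X$ is a
completion of least norm. For the step initial condition no entry is
missing, and we recover Johansson's identity. The maximal corners in
(\ref{arveson}) follow a single down-right path, so the corollary is
close in spirit to the interlacing identities of \cite{DW,AMW,FF}. The
general case of Theorem \ref{main} is different, because neither
operator norm suffices there.

\begin{proposition}
\label{strict}
If some cell of $D$ lies above two distinct minimal cells and below two
distinct maximal cells, then both inequalities in {\rm(\ref{bounds})}
are strict for all $t>0$.
\end{proposition}

\pf
It suffices to show that the three norms are distinct. If $Z$ is
supported on $D'=D\cap(I\times J)$, each of its norms is the same in $D$
and in $D'$. For $\|\cdot\|_D$, this follows by restricting $u_D$ to
$\C^{D'}$ and by composing $u_{D'}$ with the coordinate projection.

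Take the row of the given cell, the first row of the two minimal cells
and the last row of the two maximal cells. Choose three columns in the
same way. This reduces the claim to
$D=\{1,2,3\}^2\setminus\{(1,1),(3,3)\}$. Its seven jumps can occur in
$42$ orders. Letting $t\to0$ in (\ref{exact}) with unit rates, we find
$\pi^{-7}{\rm vol}\,\mathcal B_D=42/7!=1/120$.

Put $|Z_{22}|^2=q$, and $|Z_c|^2=(1-q)q_c$ for the four neighbours $c$
of $(2,2)$. Let $q,q_c<1$. The middle row and column are contractions
when $q_{21}+q_{23}\le1$ and $q_{12}+q_{32}\le1$. The upper right
$2\times2$ block $A$ is a contraction when $\det(1-A^*A)\ge0$. This
confines $Z_{13}$ to a disc of squared radius $(1-q_{12})(1-q_{23})$,
and similarly for $Z_{31}$. So $\pi^{-7}$ times the volume of the unit
ball of $\|\cdot\|_-$ is
\[
\int_0^1(1-q)^4\d q\,
\Bigl\{\int_0^1\!\int_0^{1-s}(1-s)(1-s')\,\d s'\d s\Bigr\}^2
=\frac5{576}>\frac1{120}.
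\]

Next let $D'$ consist of the first and third rows. Every chain of $D'$
lies in one row or one column, so $L((|Z_{ik}|^2))=\|Z\|_-^2$. By
(\ref{exact}), $\|X\|_{D'}$ and $\|X\|_-$ have the same law. These norms
are ordered, so they coincide. The matrix with ones on $D'$ has
$\|Z\|_-=\sqrt2$. A completion of norm $\sqrt2$ could only add zeros,
but the zero completion has norm $\sqrt3$. Hence $\|Z\|_+>\|Z\|_{D'}$.
\qed

\medskip
The argument also applies to a ring with $N\ge1$ particles and $N'\ge1$
holes. We lift the positions and the target to $\Z$, so that
$y_{j+N}=y_j+N+N'$, and likewise for $x_j(t)$ and $v_j$. Let $a_i$ have
period $N$ and $b_k$ period $N'$. Formula (\ref{D}) with $j\in\Z$
defines a skew diagram $\tilde D$ which is invariant under translation
by $(N,-N')$. Let $D$ be the finite quotient. Then (\ref{LPP}) holds
with periodic weights and with chains in $\tilde D$.

For $1\le i\le N$ and $1\le k\le N'$, we identify the cell
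$(i+Np,k+N'q)$ with the coefficient of $\e^{{\rm i}(p+q)\theta}$ in the
entry $(i,k)$ of an $N\times N'$ matrix. Thus $Z\in\C^D$ is a
trigonometric matrix polynomial $Z(\theta)$. Let $\mathcal E$ consist of
the unit vectors $E\in\C^D$ with ${\rm rank}\,E(\theta)\le1$ for all
$\theta$. We keep the first formula in (\ref{minus}) and the definition
(\ref{ball}), and put
\[
\|Z\|_+^2=\inf_B\int_0^{2\pi}\|Z(\theta)+B(\theta)\|^2\frac{\d\theta}{2\pi}.
\]
Here $B$ runs over the trigonometric matrix polynomials whose
coefficients in $D$ vanish.

\begin{theorem}
\label{ring}
With these definitions, Proposition \ref{norm} and Theorem \ref{main}
hold for TASEP on the ring, for any initial configuration and any target.
\end{theorem}

\pf
Only the upper bound in (\ref{sandwich}) and Lemma \ref{initial} need
changes. If $\|A\|_+<1$, choose $B$ and a positive continuous function
$\mu(\theta)\ge\|A(\theta)+B(\theta)\|^2$ of mean one. By Parseval's
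identity and the properties of $u_0$, the function
\[
u(Z)=\int_0^{2\pi}\mu(\theta)\,
u_0\Bigl(\frac{Z(\theta)+B(\theta)}{\sqrt{\mu(\theta)}}\Bigr)
\frac{\d\theta}{2\pi}-|B|^2
\]
belongs to $\mathcal U$ and equals $|A|^2$ at $A$. So $A\in\mathcal B_D$.

In Lemma \ref{initial} we take $\omega(i,k)=(N'i+Nk)^2$, which is
periodic and satisfies (\ref{super}). For the second half of its proof,
we choose the chain and the rectangle $R$ in $\tilde D$. Adding up the
entries $\alpha_i\beta_k$ over equivalent cells of $R$ gives a
polynomial of the form $\alpha(\theta)\beta(\theta)^T$, so (\ref{kill})
still holds. The rest is unchanged, with $w'$ and $w''$ projected to $D$
and with other positive coefficients in (\ref{coeff}).

For the first half, the minimal cells of the support form a periodic
antichain $(i_m,k_m)_{m\in\Z}$. Here $i_m$ increases, $k_m$ decreases,
and $(i_{m+p},k_{m+p})=(i_m+N,k_m-N')$ for some $p\ge1$. Take the
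$p\times p$ minor of $Z(\theta)$ on the corresponding rows and columns,
and its Fourier coefficient which contains $\prod_{m=1}^pZ_{i_mk_m}$.
This coefficient belongs to $W_1$. Its terms are
$\pm\prod_{m=1}^pZ_{i_mk_{\tau(m)}}$, where $\tau$ is a bijection of
$\Z$ with $\tau(m+p)=\tau(m)+p$ and $\sum_{m=1}^p(\tau(m)-m)=0$.

Unless $\tau$ is the identity, $\tau(m)>\tau(m+1)$ for some $m$. By
(\ref{super}), exchanging these two values periodically lowers the
nonnegative integer $\sum_{m=1}^p\omega(i_m,k_{\tau(m)})$. So the
identity is the unique minimizer, and the initial exponent is the
indicator of the antichain.
\qed

\medskip
We turn to large matrices in the setting of Corollary \ref{one}. Let
$T_\lambda$ be the time (\ref{LPP}) for a Young diagram $\lambda$ with
unit rates. Let $Y=(Y_{ik})_{i,k\ge1}$ have i.i.d.\ complex entries with
\begin{equation}
\label{moments}
\E Y_{11}=\E Y_{11}^2=0,\qquad\E|Y_{11}|^2=1,\qquad
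\E|Y_{11}|^p<\infty\ \text{ for all }p\ge1,
\end{equation}
and define $\|Y\|_\lambda$ by (\ref{arveson}). Edge universality is
known for a single corner \cite{PY,KY}, and jointly for minors of Wigner
matrices \cite{So,BCEHK}. We need it for a maximum over a growing family
of corners, uniformly in the family. To this end we combine Green
function comparison \cite{EYY} with the smooth maximum used in
\cite{CCK}.

\begin{theorem}
\label{univ}
Assume {\rm(\ref{moments})} and let $0<\delta\le1/2$. Let $\lambda$ be a
Young diagram and put $n=\max_{(i,k)\in\lambda}(\sqrt i+\sqrt k)^2$.
Suppose that $\lambda$ has at most $(1-\delta)n$ rows and at most
$(1-\delta)n$ columns. Then the L\'evy distance between the laws of
$n^{-1/3}\|Y\|_\lambda^2$ and $n^{-1/3}T_\lambda$ is at most
$Cn^{-1/60}$, where $C$ depends only on $\delta$ and the law of $Y_{11}$.
\end{theorem}

\pf
We may assume that $n$ is large. By Corollary \ref{one}, it suffices to
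compare $Y$ with an independent standard complex Gaussian array $X$. Put
$Y_\theta=Y\sin\theta+X\cos\theta$ for $0\le\theta\le\pi/2$. An event is
called \emph{typical} if its complement has probability $O(n^{-p})$ for
every $p$. We write $A\prec B$ if $|A|\le n^cB$ is typical for every
$c>0$. All estimates are uniform in $\theta$, $\lambda$ and the indices.
Set
\[
\epsilon=\tfrac1{60},\quad\Delta=n^{-2/3+\epsilon},\quad
\kappa=n^{-2/3-\epsilon},\quad\eta=n^{-2/3-4\epsilon},\quad
\Psi=\frac1{n\eta}.
\]

For $R=(i,k)$ with $\delta^2n/64\le i,k\le n$, define
\[
H_R=\frac1{\sqrt n}
\begin{pmatrix}0&Y_\theta^{(i,k)}\\(Y_\theta^{(i,k)})^*&0\end{pmatrix},
\quad G_R(z)=(H_R-z)^{-1},\quad e_R=\frac{\sqrt i+\sqrt k}{\sqrt n}.
\]
We quote the rigidity estimate and the anisotropic local law of Knowles
and Yin \cite[Section 3]{KY}, for complex entries and identity
covariance, with their spectral parameter written as $z^2$. The first
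states that $\|H_R\|-e_R\prec n^{-2/3}$. For the second, let
$z=s+{\rm i}\eta'$ with $1/2\le s\le2$ and $n^{-3/4}\le\eta'\le1/4$, and
put $\nu=\sqrt{(e_R-s)_++\eta'}$. There is a deterministic matrix
$\Pi_R(z)=m_1I_i\oplus m_2I_k$, with $m_1,m_2=O(1)$ and
$\Im m_1,\Im m_2=O(\nu)$, such that
\[
\mathbf v^*(G_R-\Pi_R)\mathbf w\prec\sqrt{\nu/(n\eta')}+1/(n\eta')
\]
for deterministic unit vectors $\mathbf v,\mathbf w$. If $e_R\le1$,
$|s-1|\le2\Delta$ and $\eta\le\eta'\le\kappa$, then $\nu=O(1/(n\eta'))$.
In this range we therefore have
\begin{equation}
\label{local}
|\mathbf v^*(G_R-\Pi_R)\mathbf w|+|\Im m_1|+|\Im m_2|\prec\frac1{n\eta'}.
\end{equation}
Since $\|G_R\|\le1/\eta'$, a grid argument makes this simultaneous in $z$.

Let $\mathcal R$ be the set of cells of $\lambda$ with
$i,k\ge\delta^2n/64$. It has at most $n^2$ elements, all with
$e_R\le1$. It contains the cell which defines $n$, since that cell has
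$\sqrt i,\sqrt k\ge\delta\sqrt n/2$. Hence
$\sigma=\max_{\mathcal R}\|H_R\|$ satisfies $\sigma-1\prec n^{-2/3}$.
Every other corner inside $\lambda$ lies in one of the two corners with
sides $\lfloor(1-\delta)n\rfloor$ and $\lceil\delta^2n/64\rceil$. Their
norms are typically below $(1-\delta/4)\sqrt n$. So typically
$\|Y_\theta\|_\lambda^2=n\sigma^2$.

Fix $s_0$ with $|s_0-1|\le\Delta$, put $s_1=1+2\Delta$, and define
\[
Q_R=\frac1\pi\int_{s_0}^{s_1}\Im\Tr G_R(s+{\rm i}\eta)\,\d s .
\]
If $s_0+\kappa\le\|H_R\|\le s_1-\kappa$, the top eigenvalue alone gives
$Q_R\ge1/2$. If $\|H_R\|\le s_0-\kappa$, we use
$\eta/(x^2+\eta^2)\le2\eta/(x^2+\kappa^2)$ for $x\ge\kappa$. Together
with (\ref{local}) at $\eta'=\kappa$, it gives
\[
Q_R\le\frac{2\eta}{\pi\kappa}\int_{s_0}^{s_1}\Im\Tr G_R(s+{\rm i}\kappa)\,\d s
\prec\frac{\eta\Delta}{\kappa^2}=n^{-\epsilon}.
\]
Let $\psi$ be smooth and nonincreasing, equal to $1$ on $(-\infty,1/4]$
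and to $0$ on $[1/2,\infty)$. Put
\[
\Phi=\psi\Bigl(\frac1\beta\log\sum_{R\in\mathcal R}\e^{\beta Q_R}\Bigr),
\qquad\beta=16\log n .
\]
The argument of $\psi$ lies between $\max Q_R$ and $\max Q_R+1/8$. So
typically
\begin{equation}
\label{smooth}
\mathbf 1[\sigma\le s_0-\kappa]\le\Phi\le\mathbf 1[\sigma\le s_0+\kappa].
\end{equation}
For each $p$, the moduli of all partial derivatives of order $p$ of
$\Phi$ with respect to the $Q_R$ have sum $O(\beta^{p-1})$.

Let $\partial$ be the derivative in the entry $(a,b)$ in a direction
$\xi\in\C$, with $\xi\prec1$. Then $\partial Q_R=0$ unless this entry
lies in the corner $R$. In that case, let $g$ be the $2\times2$ block of
$G_R$ on the two indices which represent row $a$ and column $b$, and let
$V=\left(\begin{smallmatrix}0&\xi\\\bar\xi&0\end{smallmatrix}\right)$.
We have $\partial g=-n^{-1/2}gVg$ and
$\partial\,\Tr G_R=-n^{-1/2}\frac{\d}{\d z}\Tr(gV)$. It follows that
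\[
\partial^pQ_R=\frac{(-1)^p(p-1)!}{\pi n^{p/2}}
\Bigl[\Im\Tr(gV)^p\Bigr]_{z=s_0+{\rm i}\eta}^{z=s_1+{\rm i}\eta}.
\]
By (\ref{local}), $g$ differs from $g_0={\rm diag}(m_1,m_2)$ by a term
$\prec\Psi$. Moreover $\Tr(g_0V)=0$ and $(g_0V)^2=m_1m_2|\xi|^2I$, where
$\Im(m_1m_2)\prec\Psi$. Hence
\begin{equation}
\label{deriv}
\partial^pQ_R\prec n^{-p/2}\Psi,\qquad
\partial^p\Phi\prec n^{-p/2}\Psi\qquad(1\le p\le4).
\end{equation}
These bounds hold uniformly while the entry $(a,b)$ is moved along the
segment to $0$. Indeed, by the resolvent identity this changes $g$ by a
term $\prec n^{-1/2}$. They extend to mixed derivatives in the same
entry by polarization.

The third derivatives cancel in the sum over the entries. Up to a term
$\prec\Psi^2$, we have
\[
\Tr(gV)^3=3m_1m_2|\xi|^2(\xi g_{21}+\bar\xi g_{12}).
\]
Apply (\ref{local}) to the normalized indicator vectors of the two
blocks. It shows that the sums of $g_{12}$ and of $g_{21}$ over the
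corner $R$ are $\prec n\Psi$. By (\ref{deriv}), $\partial^3\Phi$ differs
from $\sum_R(\partial\Phi/\partial Q_R)\,\partial^3Q_R$ by a term
$\prec n^{-3/2}\Psi^2$. Consequently
\begin{equation}
\label{third}
\sum_{(a,b)\in\lambda}\partial^3\Phi\prec n^{-3/2}(n\Psi+n^2\Psi^2)
\prec n^{-1/6+8\epsilon}=n^{-1/30}.
\end{equation}

We now differentiate $\E\Phi(Y_\theta)$ in $\theta$. Let $\zeta$ be one
entry of $Y_\theta$, let $\dot\zeta$ be its derivative, and let $\phi$
be $\Phi$ as a function of this entry, regarded as a point of
$\mathbb R^2$. The entry contributes $\E\,\phi'(\zeta)[\dot\zeta]$,
which we expand around $\zeta=0$. By (\ref{moments}),
\[
\E\dot\zeta=0,\qquad\E\,\zeta\otimes\dot\zeta=0,\qquad
\E\,\zeta\otimes\zeta\otimes\dot\zeta
=\sin^2\theta\cos\theta\;\E\,\xi^{\otimes3},
\]
where $\xi$ is an independent copy of $Y_{11}$. So the contribution is
$\frac12\sin^2\theta\cos\theta\,\E\,\phi'''(0)[\xi,\xi,\xi]$, with a
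remainder controlled by the fourth derivatives. Replacing $\phi'''(0)$
by $\phi'''(\zeta)$ adds a remainder of the same kind.

By (\ref{deriv}), the remainders have sum $\prec\Psi$, and the main
terms are bounded by (\ref{third}). The atypical events are negligible,
because the derivatives of $\Phi$ up to order four are bounded by a
fixed power of $n$ and all moments are finite. Integration over $\theta$
gives $|\E\Phi(Y)-\E\Phi(X)|\le Cn^{-1/60}$. By (\ref{smooth}),
\[
\P[\sigma(Y)\le s_0-\kappa]\le\P[\sigma(X)\le s_0+\kappa]+Cn^{-1/60},
\]
and the same holds with $X$ and $Y$ exchanged. For $|s_0-1|>\Delta$
these inequalities follow from $\sigma-1\prec n^{-2/3}$. Near
$\sigma=1$, a shift of $\sigma$ by $2\kappa$ shifts $n^{2/3}\sigma^2$ by
$O(n^{-1/60})$. This proves the theorem.
\qed

\medskip
Theorem \ref{univ} carries limit laws from TASEP to matrices. Let $h_t$
be the height function of TASEP with unit rates. It has steps $\pm1$,
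and each local maximum drops by $2$ at rate one. Let UC be the space of
upper semicontinuous functions $\mathbb R\to[-\infty,\infty)$ which are
not identically $-\infty$ and are bounded above by some $C(1+|x|)$.
Convergence in UC means local Hausdorff convergence of the hypographs,
with a common $C$. It is proved in \cite[Section 3]{MQR} that, if
$\varepsilon^{1/2}h_0(2\varepsilon^{-1}\cdot)\to\mathfrak h_0$ in UC as
$\varepsilon\to0$, then
\begin{equation}
\label{kpz}
\varepsilon^{1/2}\{h_{2\varepsilon^{-3/2}}(0)+\varepsilon^{-3/2}\}
\longrightarrow\mathfrak h(1,0)
\end{equation}
in law. Here $\mathfrak h$ is the KPZ fixed point started from
$\mathfrak h_0$. For $\mathfrak h_0=0$ the limit has the distribution
function $\mathcal F_1(2^{2/3}s)$, where $\mathcal F_1$ is the GOE
Tracy-Widom distribution \cite{TW}.

\begin{corollary}
Assume {\rm(\ref{moments})}. For even $K$, let $h^K$ be deterministic
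height functions with $h^K(0)$ even, such that
$K^{-1/3}h^K(2K^{2/3}\cdot)\to\mathfrak h_0$ in UC. Put
$\lambda(K)=\{(i,k):i,k\ge1,\ i+k\le K+h^K(i-k)\}$. Then, in law,
\[
\frac{\|Y\|_{\lambda(K)}^2-2K}{2K^{1/3}}\longrightarrow\mathfrak h(1,0).
\]
In particular, the operator norm distance $d_K$ from $Y^{(K,K)}$ to the
upper triangular matrices satisfies
\[
\lim_{K\to\infty}\P[d_K^2\le2K+(2K)^{1/3}s]=\mathcal F_1(s).
\]
\end{corollary}

\pf
Start TASEP from $h^K$, and let $(i,k)$ denote the drop at site $i-k$
from height $i+k-K$. The drops needed for $h_t(0)\le-K$ are the cells of
$\lambda(K)$, so this event has probability $\P[T_{\lambda(K)}\le t]$.
Taking $t=2\varepsilon^{-3/2}=2K+2sK^{1/3}$ in (\ref{kpz}), we obtain
the first assertion with $T_{\lambda(K)}$ in place of
$\|Y\|_{\lambda(K)}^2$.

The linear upper bound gives $i+k\le K+O(K^{2/3})$ on $\lambda(K)$.
Since $\mathfrak h_0$ is finite somewhere and the steps are $\pm1$, we
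also have $h^K(0)\ge-CK^{2/3}$. Hence $n=2K+o(K)$, and Theorem
\ref{univ} applies with $\delta=1/3$.

If $h^K$ takes only the values $0$ and $-1$, then
$\lambda(K)=\{i+k\le K\}$. Reversing the order of the $K$ rows turns it
into the strictly lower triangle. So $\|Y\|_{\lambda(K)}$ has the law of
$d_K$, by (\ref{arveson}). Odd $K$ follow because $d_K$ is nondecreasing
in $K$.
\qed

\medskip
In summary, the fixed-time law of TASEP with finitely many particles,
on the line or on a ring and from any configuration, is given by the
Gaussian measure of balls of the norms $\|\cdot\|_D$. These norms are
determined by the rank-one matrices alone. For one observed particle on
the line they are distances in operator norm, and this supplies the
matrices behind the modified ensembles of Nagao and Sasamoto. Under the
assumptions of Theorem \ref{univ}, the same distances for non-Gaussian
matrices have the fluctuations of TASEP. We have no closed formula for
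$\|\cdot\|_D$ in the situation of Proposition \ref{strict}, and we have
not proved universality there.

\end{document}
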